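# A Short Proof of the Competitive Ratio of Follow-The-Leader for Online Subspace Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the loss of Follow-The-Leader (FTL) in online subspace selection, where a learner compresses a stream of points in $\mathbb R^d$ onto $m$-dimensional subspaces. A recent paper bounds this loss by $O(dL_N^*+d^2)$, where $L_N^*$ is the loss of the best subspace in hindsight, under two assumptions on the spectrum of the data. We prove the stronger bound $2(m+1)L_N^*+2m$ without either assumption. The proof consists of two inequalities and a telescoping sum, and it has no case analysis. A separate refinement shows that the competitive ratio of FTL is exactly $m+1$. As an application, we recover the regret guarantee of the multi-task bandit algorithm BARON without its spectral assumption.

## 1 Introduction

Competitive analysis measures an online algorithm by the factor that separates its loss from that of an offline benchmark (Borodin & El-Yaniv, 2005). In online subspace selection, or online PCA (Warmuth & Kuzmin, 2008), the benchmark is batch PCA on the whole stream. The most natural online rule is FTL, which runs batch PCA on the points seen so far.

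The main theorem of Anonymous (n.d., Theorem 6), which we call *the source paper*, states that FTL has loss $O(dL_N^*+d^2)$. Its proof follows each of the $d-m$ discarded eigendirections separately, with a potential that caps the eigenvalues at a moving level. For each direction it sorts the rounds into three classes. The potential pays for the class in which no eigenvalue reaches the cap, and two assumptions on the data (Assumptions 4 and 5 there) pay for the other two classes. Removing these assumptions is left open. This suggests a question:

*Can a single potential pay for every direction in every round?*

We show that it can. We fix the cap once, in hindsight, at $L_N^*+1$, and prove that the loss in any round is at most twice the increase of the capped trace. Summing over the rounds gives
$$L_{N,Alg}\le 2(m+1)L_N^*+2m .$$
This is Theorem 2. **Its complete proof is in Appendix B.1**, and it depends on none of our other results.

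The remaining theorems are complements. Theorem 1 is the scalar version, for subset selection. Theorem 3 removes the leading factor 2, and so answers the source paper's question about the best competitive ratio of FTL. Theorem 4 treats the bandit application.

### 1.1 Related work

#### 1.1.1 Competitive ratio and online PCA

For $K$ experts with binary losses, the bound $KL_N^*+K-1$ for the greedy rule is classical (Blum & Mansour, 2007). Warmuth & Kuzmin (2008) give an adversary that defeats deterministic algorithms, and our lower bound is their argument restricted to $m+1$ dimensions. They and Nie et al. (2016) obtain small regret for online PCA with randomized algorithms. Those guarantees do not cover FTL, and the source paper contains the only earlier proof of its theorem that we know.

The idea of summing capped eigenvalues comes from the source paper. We add the fixed cap and a one-round inequality that remains valid when the cap is active. That inequality compares the learner with a projection computed after the current point is seen, in the spirit of the be-the-leader argument (Kalai & Vempala, 2005). It also charges the overlap of two eigenspaces to the distance between their eigenvalues, an idea familiar from Davis & Kahan (1970). We use no theorem from these two papers. Table 1 compares the proofs.

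| Analysis | Spectral assumptions | Potentials | Classes of rounds | Loss bound |
|---|---|---|---|---|
| Source paper, Theorem 6 | Two | $d-m$ | Three per direction | $O(dL_N^*+d^2)$ |
| Theorem 2 | **None** | **One** | **One** | $2(m+1)L_N^*+2m$ |

Table 1: The two analyses of FTL for online subspace selection.

#### 1.1.2 Sequential representation learning for multi-task linear bandits

Qin et al. (2022) learn a shared subspace across bandit tasks under a task diversity condition. Duong et al. (2024) avoid that condition at an exponential computational cost. The source paper's algorithm BARON learns the subspace efficiently by FTL, and its guarantee inherits the two spectral assumptions.

Duong et al. (2026) reduce the bandit problem to any competitive online PCA algorithm. They apply the reduction to the randomized algorithm of Warmuth & Kuzmin (2008), which yields a rate at least as good as that of Theorem 4, up to logarithms. Appendix C follows their reduction and tuning. Its purpose is to show that BARON itself needs no spectral assumption.

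## 2 Problem Setup

### 2.1 Competitive analysis of online algorithms

In round $n\in[N]$ the learner picks a decision $a_n$ and then sees a nonnegative loss function $\ell_n$. Write
$$L_{N,Alg}=\sum_{n=1}^N\ell_n(a_n),\qquad L_n^*=\min_a\sum_{j=1}^n\ell_j(a).$$
Since losses are nonnegative, $L_n^*$ is nondecreasing in $n$. FTL picks a minimizer of $\sum_{j<n}\ell_j$, with ties broken arbitrarily. An algorithm is *$r$-competitive* if $L_{N,Alg}-rL_N^*$ is bounded above, uniformly over $N$ and the loss sequence.

**Online subset selection.** A decision is a set of $s$ out of $K$ experts. Expert $i$ has loss $\ell_n^i\in[0,1]$, and a set pays the sum of its members' losses.

**Online subspace selection.** Let $1\le m<d$. A decision is an orthogonal projection $P_n$ of rank $d-m$, onto the directions that the learner discards. Its loss is $\langle P_n,X_n\rangle=\operatorname{Tr}(P_nX_n)$, where $0\preceq X_n\preceq I$. Online PCA is the case $X_n=x_nx_n^\top$ with $\|x_n\|\le1$. This is the standard normalization, and the source paper uses it in the proof of its Lemma 13.

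Let $C_n=\sum_{j\le n}X_j$, with $C_0=0$, and list eigenvalues as $\lambda_1\ge\dots\ge\lambda_d$. We use the usual description of batch PCA. FTL's choice $P_n$ projects onto the last $d-m$ vectors of an ordered orthonormal eigenbasis of $C_{n-1}$, and
$$L_n^*=\sum_{i>m}\lambda_i(C_n).$$

### 2.2 Sequential representation learning for multi-task linear bandits

The learner plays $N$ tasks in turn, each for $\tau$ steps. The task parameters $\theta_1,\dots,\theta_N\in\mathbb R^d$ are fixed in advance. In task $n$, action $a\in\mathcal A$ earns $\langle a,\theta_n\rangle$ plus independent, centered, 1-sub-Gaussian noise. The meta-regret is
$$R_\tau=\mathbb E\sum_{n=1}^N\sum_{t=1}^\tau\Big(\max_{a\in\mathcal A}\langle a,\theta_n\rangle-\langle a_t^n,\theta_n\rangle\Big).$$
The following two conditions define the bandit model. They are used only in Theorem 4.

**Assumption 1** (Shared subspace). *All $\theta_n$ lie in one $m$-dimensional subspace.*

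**Assumption 2** (Ellipsoidal actions). *$\mathcal A=\{a:a^\top M^{-1}a\le1\}$ for some $M\succ0$, and $0<\theta_{\min}\le\|\theta_n\|\le1$ for all $n$.*

## 3 The Competitive Ratio of Follow-The-Leader

### 3.1 Online subset selection

**Theorem 1.** *In online subset selection, FTL satisfies*
$$L_{N,Alg}\le(K-s+1)L_N^*+(K-s).$$

This implies the bound $KL_N^*+Ks$ of the source paper's Theorem 3. The idea is that FTL never selects an expert whose past loss exceeds $L_N^*$, so it pays at most $L_N^*+1$ for any one expert. The proof is in Appendix A.

### 3.2 Online subspace selection

**Theorem 2** (Main theorem). *In online subspace selection, on every loss sequence, FTL satisfies*
$$L_{N,Alg}\le2(m+1)L_N^*+2m .$$
*In particular, $L_{N,Alg}\le 2dL_N^*+2d=O(dL_N^*+d^2)$.*

The proof, in Appendix B.1, uses the potential $\sum_i\min(\lambda_i(C_n),L_N^*+1)$. The difficulty, compared with experts, is that eigenvectors rotate. A point can cost FTL a positive loss while its mass goes to eigenvalues above the cap. For this to happen, however, the new eigenvectors above the cap must overlap the directions that FTL discarded. Those directions lay at least one unit below the cap, so the overlap itself raises the potential.

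**Remark.** Appendix E of the source paper offers a sequence with $d=2$ as evidence that the theorem fails without its Assumption 4. That sequence violates the assumption but satisfies the conclusion: its table gives $L_{N,Alg}=2$ and $L_N^*=1$.

At the price of a larger additive term, the same one-round argument gives the exact ratio.

**Theorem 3.** *In online subspace selection, FTL satisfies*
$$L_{N,Alg}\le(m+1)L_N^*+(m+1)^2\le dL_N^*+d^2 .$$
*No deterministic algorithm is $r$-competitive for any $r<m+1$, even in online PCA.*

Thus the source paper's bound also holds with implied constant one, as written in its equation (3). The proof is in Appendix B.2.

## 4 Sequential Representation Learning for Multi-task Linear Bandits

### 4.1 Algorithm

We recall BARON from the source paper. Let $\kappa=\sqrt{\lambda_{\min}(M)}$. Before task $n$, the algorithm computes an orthonormal basis $\hat B_n$ of a top $m$-dimensional singular subspace of the estimates stored so far. It then draws an independent $Z_n\sim\mathrm{Bernoulli}(p)$.

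- **Meta-exploration** ($Z_n=1$). It plays each of $\kappa e_1,\dots,\kappa e_d$ for $\tau_1/d$ steps, computes the least-squares estimate $\hat\theta_n$, and stores it.
- **Meta-exploitation** ($Z_n=0$). It plays each column of $\kappa\hat B_n$ for $\tau_2/m$ steps and computes the least-squares estimate $\hat\theta_n$ within their span.

In both cases it finishes the task by playing a maximizer of $\langle a,\hat\theta_n\rangle$.

### 4.2 Upper bound

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $\tau\ge\max(d,m^2)$. For any $b,c\ge m$, run BARON with*
$$p=\min\Big\{1,\Big(\frac{\tau c^2}{bN^2d^2}\Big)^{1/3}\Big\},\qquad \tau_1=d\Big\lfloor\frac{\min(d\sqrt{b\tau/p},\,\tau)}{d}\Big\rfloor,\qquad\tau_2=m\lfloor\sqrt\tau\rfloor .$$
*Then, with an implied constant depending only on $\theta_{\min}$ and the extreme eigenvalues of $M$,*
$$R_\tau=O\big(Nm\sqrt\tau+(bc)^{1/3}(N\tau d)^{2/3}+bNd^2+c\tau\big).$$

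The choice $(b,c)=(d,d^2)$ gives the parameters and the bound of the source paper's Theorem 8, with $\tau_2$ rounded, and without its Assumption 7. The choice $b=c=m$ gives the smaller bound
$$O\big(Nm\sqrt\tau+(N\tau dm)^{2/3}+Nmd^2+m\tau\big).$$
The condition on $\tau$ loses nothing. When it fails, every policy has regret $O(N\tau)=O(Nd+Nm\sqrt\tau)$. The proof is in Appendix C.

## 5 Discussion and Future Work

One capped trace accounts for the entire loss of FTL. The resulting competitive ratio depends only on the number of retained directions, and no deterministic algorithm has a smaller one. For subsets, Theorem 1 attains the ratio $K-s+1$ with additive term $K-s$. We do not know whether the matrix analogue $L_{N,Alg}\le(m+1)L_N^*+m$ holds. Theorem 2 proves it up to a factor of two.

## References

Anonymous. Competitive ratio and its application in sequential representation learning for multi-task linear bandits. Manuscript under double-blind review, n.d.

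Avrim Blum and Yishay Mansour. Learning, regret minimization, and equilibria. In *Algorithmic Game Theory*, chapter 4. Cambridge University Press, 2007.

Allan Borodin and Ran El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 2005.

Chandler Davis and William M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7(1):1–46, 1970.

Thang Duong, Zhi Wang, and Chicheng Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. *Advances in Neural Information Processing Systems*, 37:37791–37822, 2024.

Thang Duong, Zhi Wang, and Chicheng Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.

Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

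Jiazhong Nie, Wojciech Kotłowski, and Manfred K. Warmuth. Online PCA with optimal regret. *Journal of Machine Learning Research*, 17(173):1–49, 2016.

Yuzhen Qin, Tommaso Menara, Samet Oymak, ShiNung Ching, and Fabio Pasqualetti. Non-stationary representation learning in sequential linear bandits. *IEEE Open Journal of Control Systems*, 1:41–56, 2022.

Paat Rusmevichientong and John N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2):395–411, 2010.

Manfred K. Warmuth and Dima Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *Journal of Machine Learning Research*, 9:2287–2320, 2008.

## A Online Subset Selection

*Proof of Theorem 1.* The set chosen in round $n$ has total past loss $L_{n-1}^*\le L_N^*$. So, just after the last round in which an expert is chosen, its cumulative loss is at most $L_N^*+1$. This bounds everything that FTL pays for that expert. Apply this to the $K-s$ experts outside an optimal set. For the experts inside the optimal set, FTL pays at most $L_N^*$ in total. Hence $L_{N,Alg}\le L_N^*+(K-s)(L_N^*+1)$. □

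## B Online Subspace Selection

### B.1 The main theorem

**Theorem 2** (restated). *FTL satisfies $L_{N,Alg}\le2(m+1)L_N^*+2m$.*

*Proof.* Let $\Phi_h(C)=\sum_{i=1}^d\min(\lambda_i(C),h)$ and take $h=L_N^*+1$. Fix a round $n$, and write $C=C_{n-1}$, $X=X_n$, $P=P_n$.

Let $\bar C$ be $C$ with each eigenvalue $\lambda$ replaced by $\min(\lambda,h)$, so that $\operatorname{Tr}\bar C=\Phi_h(C)$. The range of $P$ is spanned by eigenvectors of $C$ whose eigenvalues are at most $L_{n-1}^*\le h-1$. Therefore
$$C\succeq\bar C\qquad\text{and}\qquad hI\succeq\bar C+P .$$
Let $Q$ project onto the eigenvectors of $C+X$ with eigenvalue above $h$. Since $Q$ and $I-Q$ are positive semidefinite,
$$
\begin{aligned}
\Phi_h(C+X)&=\langle I-Q,\,C+X\rangle+\langle Q,\,hI\rangle\\
&\ge\langle I-Q,\,\bar C+X\rangle+\langle Q,\,\bar C+P\rangle\\
&=\Phi_h(C)+\langle I-Q,X\rangle+\langle Q,P\rangle .
\end{aligned}\tag{1}
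$$
Now split $PX^{1/2}=P(I-Q)X^{1/2}+PQX^{1/2}$. Both $P$ and $X^{1/2}$ have operator norm at most one, so
$$
\begin{aligned}
\langle P,X\rangle=\|PX^{1/2}\|_F^2&\le\big(\|(I-Q)X^{1/2}\|_F+\|PQ\|_F\big)^2\\
&\le2\langle I-Q,X\rangle+2\langle Q,P\rangle .
\end{aligned}\tag{2}
$$
By (1) and (2), the loss in round $n$ is at most $2\Phi_h(C_n)-2\Phi_h(C_{n-1})$. Summing over $n$,
$$L_{N,Alg}\le2\Phi_h(C_N)\le2\Big(mh+\sum_{i>m}\lambda_i(C_N)\Big)=2(m+1)L_N^*+2m .\qquad\square$$

### B.2 The exact ratio

*Proof of Theorem 3.* **Upper bound.** We leave a margin of $m$ below the cap. If $h\ge\lambda_{m+1}(C_{n-1})+m$, then $hI\succeq\bar C+mP$, so (1) holds with last term $m\langle Q,P\rangle$. Using $(u+v)^2\le(1+\frac1m)(u^2+mv^2)$ in (2), we obtain
$$\langle P_n,X_n\rangle\le\Big(1+\frac1m\Big)\big(\Phi_h(C_n)-\Phi_h(C_{n-1})\big).\tag{3}$$

Every $\lambda_i(C_n)$ is nondecreasing in $n$, because $X_n\succeq0$. Put $\rho_n=\lambda_{m+1}(C_n)$ and $h_n=\rho_n+m$, and define
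$$\Psi_n=\sum_{i=2}^d\min(\lambda_i(C_n),h_n)=L_n^*+(m-1)\rho_n+S_n,$$
where $S_n=\sum_{i=2}^m\min(\lambda_i(C_n)-\rho_n,\,m)$ lies in $[0,m(m-1)]$. Let $t\in[N]$ be the last round with $\lambda_1(C_{t-1})<h_{t-1}$. Round 1 has this property, so $t$ exists.

*Rounds up to $t$.* We have $\lambda_1(C_t)\le h_t+1$. So capping at $h_t$ lowers each of the top $m$ eigenvalues of $C_t$ by at most one, and it leaves the others unchanged. Since $\rho_t\le L_t^*$,
$$\sum_{n\le t}\langle P_n,X_n\rangle\le\operatorname{Tr}C_t\le h_t+\Psi_t+m\le(m+1)L_t^*+2m+S_t .$$

*Rounds after $t$.* Apply (3) with $h=h_{n-1}$. The top eigenvalue contributes $h$ to both potentials, and $h_{n-1}\le h_n$. Hence the loss in round $n$ is at most $(1+\frac1m)(\Psi_n-\Psi_{n-1})$. Monotonicity of the eigenvalues gives $\rho_N-\rho_t\le L_N^*-L_t^*$, so
$$
\begin{aligned}
\sum_{n>t}\langle P_n,X_n\rangle&\le\Big(1+\frac1m\Big)\big(m(L_N^*-L_t^*)+m(m-1)-S_t\big)\\
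&\le(m+1)(L_N^*-L_t^*)+m^2-1-S_t .
\end{aligned}
$$
Adding the two bounds gives $L_{N,Alg}\le(m+1)L_N^*+m^2+2m-1$, which implies the claim.

**Lower bound** (after Warmuth & Kuzmin, 2008). Fix a subspace $V$ of dimension $m+1$ and a deterministic algorithm. The range of $P_n$ has dimension $d-m$, so it contains a unit vector $x_n\in V$. Present $X_n=x_nx_n^\top$. The algorithm loses $N$ in total. The matrix $C_N$ has trace $N$ and rank at most $m+1$, so $L_N^*=\lambda_{m+1}(C_N)\le N/(m+1)$. Letting $N\to\infty$ rules out every $r<m+1$. □

## C Sequential Representation Learning for Multi-task Linear Bandits

*Proof of Theorem 4.* **One task.** We use the explore-then-commit calculation of Rusmevichientong & Tsitsiklis (2010) and Duong et al. (2024). Put $u=M^{1/2}\theta_n$ and $\hat u=M^{1/2}\hat\theta_n$. Any step has regret at most $2\|u\|=O(1)$. If $\hat u\ne0$, a greedy step has regret
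$$\|u\|-\frac{\langle u,\hat u\rangle}{\|\hat u\|}=\frac{\|u\|}2\Big\|\frac u{\|u\|}-\frac{\hat u}{\|\hat u\|}\Big\|^2\le\frac{2\|u-\hat u\|^2}{\|u\|}=O(\|\theta_n-\hat\theta_n\|^2).$$
The bound $2\|u-\hat u\|^2/\|u\|$ also holds when $\hat u=0$, since it then equals $2\|u\|$.

Let $P_n=I-\hat B_n\hat B_n^\top$. The noise has variance at most one. So, given the past and $Z_n$, the mean of $\|\theta_n-\hat\theta_n\|^2$ is at most
$$v:=\frac{d^2}{\kappa^2\tau_1}\quad\text{if }Z_n=1,\qquad\frac{m^2}{\kappa^2\tau_2}+\|P_n\theta_n\|^2\quad\text{if }Z_n=0 .$$
Summing over tasks and using $\tau_2=\Theta(m\sqrt\tau)$,
$$R_\tau=O\Big(Nm\sqrt\tau+Np(\tau_1+\tau v)+\tau\sum_n\mathbb E\|P_n\theta_n\|^2\Big).\tag{4}$$

**The subspace error.** Let $x_n=Z_n\hat\theta_n$ and $W=\sum_n\|x_n-Z_n\theta_n\|^2$, so that $\mathbb EW\le Npv$. The $P_n$ are FTL choices for the sequence $(x_n)$, and they remain so if the whole sequence is rescaled. Assumption 1 gives $L_N^*\le W$, and Assumption 2 gives $\|x_n\|^2\le2+2W$. On each sample path, apply Theorem 2 to the points $x_n/\sqrt{2+2W}$ and scale back:
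$$\sum_n\|P_nx_n\|^2\le2(m+1)W+2m(2+2W).$$
It follows that
$$\sum_nZ_n\|P_n\theta_n\|^2\le2\sum_n\|P_nx_n\|^2+2W\le18mW+8m .$$
Since $Z_n$ is independent of $P_n$, taking expectations gives $\sum_n\mathbb E\|P_n\theta_n\|^2\le18mNv+8m/p$.

**Tuning.** Substituting into (4) and using $b,c\ge m$,
$$R_\tau=O\Big(Nm\sqrt\tau+Np\tau_1+\frac{bN\tau d^2}{\tau_1}+\frac{c\tau}p\Big).$$
The number $y=\min(d\sqrt{b\tau/p},\tau)$ is at least $d$, so $y/2\le\tau_1\le y$. The two middle terms are therefore $O(Nd\sqrt{b\tau p}+bNd^2)$. Finally, the choice of $p$ gives
$$Nd\sqrt{b\tau p}\le(bc)^{1/3}(N\tau d)^{2/3},\qquad\frac{c\tau}p\le c\tau+(bc)^{1/3}(N\tau d)^{2/3}.\qquad\square$$
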